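# Toward Human-aligned Prediction without Knowing the Misaligned Features: A Gap between $T^{2/3}$ and Guessing

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that fits its source data may rely on features that a human considers irrelevant, and guarantees against this usually assume that those features are known. We ask what is possible when they are not. The learner sees $T$ samples, each either drawn from an unknown source distribution or chosen by an adaptive adversary. It may defer to the annotator, and it pays for every wrong answer and for every deferred source sample. We characterize the hypothesis spaces that are learnable in this model and prove a gap theorem: the minimax loss is either exactly $T/2$ for every $T$, as for coin flipping, or at most $T^{2/3+o(1)}$. The exponent $2/3$ is optimal, because we construct a learnable space with loss $\Omega(T^{2/3})$. We also characterize the only two rates below $\sqrt T$, which are $\Theta(\log T)$ and $O(1)$.

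## 1 Introduction

High accuracy on a benchmark does not show that a model has learned the concept its annotator had in mind. Wang et al. (2022) illustrate this with a dataset in which shape and color always agree. Both explain the labels, and only a human can say which of them should be followed on a new domain. They bound the target error in terms of a known *misaligned labeling function*. They also point to two limits of that analysis: it needs prior knowledge, and it treats one misaligned function at a time.

Suppose that nothing is known about the misaligned features or the target domain. A model that meets a familiar shape in a new color cannot know the answer, but it can pass the sample to a human. We would like it to be right whenever it answers, on every domain, and to answer nearly all source samples. This is the injection model of Goel et al. (2023).

In this paper, we ask which hypothesis spaces can be learned in this way, and at what rate. Earlier work gives sufficient conditions. We give a necessary and sufficient one, with a strong consequence: if some learner beats coin flipping at a single horizon, by any margin, then another learner has loss $T^{2/3+o(1)}$. No smaller exponent works for all learnable spaces.

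## 2 Related Work

**Learning with Known Perturbations.** When the misaligned features can be perturbed at will, the problem is adversarially robust learning. Montasser et al. (2022) characterized learnability there, and Montasser (2026a) and Hanneke and Shaeiri (2026) obtained sample complexity linear in the VC dimension.

**Learning with Abstention.** Goldwasser et al. (2020) handle arbitrary test samples by abstaining, given a clean training set. Goel et al. (2023) introduced the sequential model. They proved loss $O(d^2\log T)$ for VC dimension $d$ when the source is known, and $\tilde O(\sqrt T)$ for VC dimension one and for rectangles when it is not.

For an unknown source, Edelman and Goel (2026) proved an $\Omega(\sqrt T)$ lower bound for a class of paths in a tree, and an $\tilde O(T^{1-1/k})$ upper bound for inference dimension $k$. Yu and Blanchard (2026) obtained sublinear loss for all VC classes against oblivious adversaries, and for classes of finite *reduction dimension* against adaptive ones. Blanchard et al. (2026) tighten the trade-offs between mistakes and abstentions, again using the reduction dimension for adaptive adversaries. Montasser (2026b) studies an agnostic version.

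**Relation to Previous Works.** To our knowledge, for an unknown source and an adaptive adversary there was no characterization of learnability, no rate valid for all learnable spaces, and no learnable space known to need an exponent above $1/2$.

Several ingredients are borrowed:

- Star trees come from active learning (Hanneke and Yang, 2015; Hanneke et al., 2024). We combine them with the leave-one-out argument of Hanneke (2016) and the lower-bound strategy of Edelman and Goel (2026).
- Experts indexed by a few rounds appear in Yu and Blanchard (2026). We weight them in the manner of specialist algorithms (Freund et al., 1997) and deterministic apple tasting (Chase and Mehalel, 2024).
- The use of Ramsey theory to simplify an arbitrary learner follows Alon et al. (2019).

The main new steps are the covering argument of Lemma 4.1 and the construction of Theorem 3.2.

## 3 Understanding Human-aligned Prediction without Prior Knowledge

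**Roadmap.** We first set up the problem. We then define a game, with no probabilities in it, that decides learnability, and we state the gap theorem and its sharpness. Finally, we classify the faster rates. All proofs are in Appendix A.

### 3.1 Notations & Background

Let $\Theta\subseteq\{0,1\}^{\mathcal X}$ be a nonempty hypothesis space. We take $\mathcal X$ countable to avoid questions of measurability. In round $t=1,\dots,T$, the learner sees $x_t$, outputs $\hat y_t\in\{0,1,\perp\}$, where $\perp$ means abstaining, and then sees $y_t$. An *environment* satisfies two assumptions.

- **A1: Human-aligned Labels.** A function $f_h\in\Theta$ is fixed in advance, and $y_t=f_h(x_t)$ in every round.
- **A2: Arbitrary Target Samples.** A distribution $P_s$ is fixed in advance. Using the whole past and its own randomness, the environment declares each round a source round or a target round. In a source round, $x_t$ is a fresh draw from $P_s$. In a target round, the environment chooses $x_t$.

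The learner may be randomized and knows only $\Theta$ and $T$. It is never told which rounds are source rounds. Any number of misaligned functions in $\Theta$ may agree with $f_h$ on the support of $P_s$. The minimax loss is
$$
\mathcal E_T(\Theta)=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \mathbb E\Big[\#\{t:\hat y_t=1-y_t\}+\#\{\text{source rounds }t:\hat y_t=\perp\}\Big].
$$
Coin flipping gives $\mathcal E_T\le T/2$. We call $\Theta$ *learnable* if $\mathcal E_T=o(T)$.

### 3.2 The Gap Theorem

A *state* is a finite sequence of labeled points. A *rule* is a map $L$ that assigns $L(s,x)\in\{0,1,\perp\}$ to each state $s$ and point $x$.

In a **$k$-audit** of $L$, a challenger fixes $f\in\Theta$ and a multiset $U$ of $k$ points. The state $s$ starts empty. Each move appends one point, labeled by $f$, and the challenger chooses between two kinds of move.

- **Counterexample.** The challenger appends any $x$ with $L(s,x)=1-f(x)$.
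- **Reveal.** This is allowed only if $L(s,u)=\perp$ for every $u$ remaining in $U$. A helper, who knows $f$ and $U$, chooses which point is removed from $U$ and appended.

The challenger wins if it can make $k$ moves whatever the helper does. The rule *passes* if the challenger wins for no pair $(f,U)$. The **audit number** $\operatorname{aud}(\Theta)$ is the least $k\ge1$ for which some rule passes, or $\infty$ if there is none.

This relaxes learning from equivalence queries (Angluin, 1988): the rule may abstain anywhere, provided that it answers one hidden point. For example, thresholds pass the $3$-audit. The rule predicts only forced labels, and the helper reveals the median of $U$.

Like the dimension of Montasser et al. (2022), the definition quantifies over rules. A win for the challenger depends on finitely many values of $L$. By compactness, if every rule fails the $k$-audit, then finitely many points and hypotheses witness this.

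**Theorem 3.1 (The Two-Thirds Gap).** *Under A1 and A2, every $\Theta$ satisfies the following.*

*(a) If $\operatorname{aud}(\Theta)=\infty$, then $\mathcal E_T(\Theta)=T/2$ for every $T$.*

*(b) If $\operatorname{aud}(\Theta)=k<\infty$, then a deterministic learner makes at most $2+2T^{2/3}$ mistakes on every stream and, for every $\eta>0$, abstains on $O_{k,\eta}(T^{2/3+\eta})$ source rounds in expectation.*

**Theorem 3.2 (The Exponent Is Optimal).** *There is a hypothesis space with $\operatorname{aud}(\Theta)\le12$ and*
$$\mathcal E_T(\Theta)\ge \tfrac14\lfloor T^{1/3}\rfloor^2-1\qquad\text{for every }T.$$

### 3.3 Classification of the Rates

For $V\subseteq\Theta$ and a labeled list $S$, let $V[S]$ be the set of hypotheses in $V$ consistent with $S$. Let $S^i$ be $S$ with its $i$-th label flipped. Define the *rank* $\rho_w$ as follows:

- $\rho_w(\emptyset)=-1$, and $\rho_w(V)\ge0$ for nonempty $V$.
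- $\rho_w(V)\ge n+1$ if some list $S$ of length $w$ has $\rho_w(V[S^i])\ge n$ for all $i\le w$.

We say that $\Theta$ *has large star trees* if $\rho_w(\Theta)\ge w$ for every $w$.

**Theorem 3.3 (Four Regimes).** *Every hypothesis space belongs to exactly one row of this table. Constants depend on $\Theta$.*

| Condition on $\Theta$ | $\mathcal E_T(\Theta)$ |
|---|---|
| Finite Littlestone dimension | $O(1)$ |
| Infinite Littlestone dimension, no large star trees | $\Theta(\log T)$ |
| Large star trees, finite audit number | between $\Omega(\sqrt T)$ and $T^{2/3+o(1)}$ |
| Infinite audit number | exactly $T/2$ |

### 3.4 In Comparison to Previous Bounds

Theorem 3.1 applies to every space with a sublinear guarantee, however that guarantee was obtained. For instance, the exponent $1-1/k$ for inference dimension $k$ tends to one, and for each fixed $k$ it can now be replaced by $2/3+o(1)$.

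Both exponents in the third row occur. The tree class of Edelman and Goel (2026) has loss $\tilde\Theta(\sqrt T)$, and the space of Theorem 3.2 has loss $T^{2/3+o(1)}$.

## 4 A Method to Learn Every Learnable Space

### 4.1 Weighting Short Histories

Let $L$ pass the $k$-audit. An *expert* is a pair $(I,\tau)$ with $\tau\in[T]$, $I\subseteq[\tau-1]$ and $|I|<k$. There are at most $T^k$ experts. From round $\tau$ on, the expert outputs $L(s_I,x_t)$, where $s_I$ is the labeled subsequence indexed by $I$. It is *active* in round $t\ge\tau$ if it outputs a label in that round and gave no wrong label in rounds $\tau,\dots,t-1$.

> **Algorithm 1.** Give every expert weight $T^{-k}$, and set $\beta=T^{-1/3}$. In each round:
>
> 1. If the active experts have total weight at least $1$, predict their weighted majority.
> 2. Otherwise, abstain and multiply the weight of each active expert by $1+\beta$.
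> 3. After seeing $y_t$, set the weight of each expert that was wrong to zero.

### 4.2 Covering the Source with Few Experts

Each expert can be active in only $O(kT^{1/3}\log T)$ of the rounds in which Algorithm 1 abstains. It is therefore enough to find, in hindsight, about $T^{1/3}$ experts that cover almost all source rounds.

**Lemma 4.1 (Covering).** *Let $L$ pass the $k$-audit and let $\eta>0$. There is $C=C(k,\eta)$ such that, for every environment and every power of two $r$, some random set $\mathcal S$ of experts satisfies*
$$
\mathbb E|\mathcal S|\le Cr,\qquad
\mathbb E\,\#\{\text{source rounds with no active expert in }\mathcal S\}\le C\,(Tr^{\eta-1}+r^2).
$$

Ordinary boosting does not give this, because the adversary can keep moving the region that each weak learner covers. Rebuilding all later learners after each move gives an exponent that depends on $k$. We use that procedure only to reach a fixed accuracy. After that we keep the old learners, and a counting argument on a binary tree shows that they rarely allow a point to be uncovered again.

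## 5 A Hypothesis Space That Attains the Exponent

We describe informally why $2/3$ appears. Let $T=r^3$, split time into $r$ blocks, and split the source into $r$ parts of equal mass. In block $j$, only part $j$ is difficult. Its points carry a secret tag in $[r]$, and the adversary hides them among decoys with the other tags. Each tag can produce one positive label per block.

A difficult point then has probability about $1/r$ of being a source sample and about $1/r$ of being positive. Every response costs about $1/r$, for a total of $T/r=T^{2/3}$.

Two things must be arranged. Earlier source samples must not disclose the secret tag, and the space must remain learnable under every other source distribution. Appendix A.5 obtains both from a structural Ramsey theorem.

## 6 Discussion

**Prior knowledge can be exchanged for human attention exactly when the audit number is finite.** In that case the learner answers all but a $T^{-1/3+o(1)}$ fraction of the rounds correctly, apart from target rounds on which it abstains. The number and form of the misaligned functions play no role.

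**The results are statistical.** Algorithm 1 uses up to $T^k$ experts, its constants grow very quickly with $k$, and A1 excludes label noise. We give no bound on the audit number in terms of the VC dimension.

**The third regime may have more structure.** We do not determine whether exponents strictly between $1/2$ and $2/3$ occur, or whether the factor $T^{o(1)}$ can be removed.

## 7 Conclusion

We characterized when a model can follow a human's labeling function on arbitrary target samples without knowing the source distribution or the misaligned features. Either nothing improves on guessing, or the loss is at most $T^{2/3+o(1)}$, and this exponent is optimal.

## Appendix A: Proofs of the Theoretical Results

In A.1–A.3, $L$ passes the $k$-audit and $\gamma=1/(2k\cdot k!)$. The processes defined there serve only the analysis, so they may use $P_s$ and the identity of the source rounds. A state $s$ *covers* $x$ if $L(s,x)\ne\perp$. We write $sx$ for $s$ followed by $(x,f_h(x))$.

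### A.1 Lemma A.1 and Proof

Let $P_s(R)>0$ and $\mu=P_s(\cdot\mid R)$. A *tracker* for $R$ holds a state $s$, initially empty. It is *ready* if $s$ covers $\mu$-mass at least $\gamma$, and *waiting* otherwise. After each round it acts as follows.

- If it is waiting and this was a source round with $x_t\in R$, it appends $(x_t,y_t)$. This is a *sampling step*.
- Otherwise, if $L(s,x_t)=1-y_t$, it appends $(x_t,y_t)$. This is a *correction step*.

If the length reaches $k$, the current *attempt* fails and a new one starts from the empty state. The launch and each step count as creating one state.

**Lemma A.1.** *Conditionally on the history at its launch, a tracker creates at most $1/\gamma$ states in expectation.*

*Proof.* For $j\ge k-|s|$, let $p(s,j)$ be the probability, over $W\sim\mu^j$, that the challenger cannot win the $k$-audit for $f_h$ from state $s$ with remaining multiset $W$. Then $p(\emptyset,k)=1$, and $p(s,j)=0$ when $|s|=k$.

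Let $|s|<k$. If $x$ is a counterexample at $s$, then $p(sx,j)\ge p(s,j)$, since the challenger could make that move.

If $s$ is waiting, then with probability at least $1-j\gamma$ it covers no point of $W$, so a reveal is allowed. If the challenger also cannot win, then revealing some point of $W$ leaves it unable to win. A union bound gives
$$p(s,j)\le j\gamma+j\,\mathbb E_{u\sim\mu}\,p(su,j-1).\tag{1}$$

During an attempt, let $j$ be $k$ minus the number of sampling steps so far, and put
$$\Psi=1-\frac{p(s,j)}{j!}+j\gamma\ \ge 0 .$$
A correction step does not increase $\Psi$. Given the past and that a sampling step occurs, the appended point has law $\mu$. By (1), the expected new value is then at most
$$1-\frac{p(s,j)-j\gamma}{j!}+(j-1)\gamma\le\Psi.$$

Thus $\Psi$ is a nonnegative supermartingale. It starts at $1-1/(2\cdot k!)$ and is at least $1$ on failure. Each attempt therefore fails with conditional probability at most $1-1/(2\cdot k!)$. There are at most $2\cdot k!$ attempts in expectation, each with at most $k$ states. ∎

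### A.2 Lemma A.2 and Proof

Fix $\delta\in(0,1)$. A *stack* for $R$ is a list of trackers that begins with a tracker for $R$ and follows two rules.

- When a tracker takes a step, all later trackers in the list are discarded.
- When the last tracker is ready, let $R'$ be the part of $R$ covered by no state in the list. If $P_s(R')>\delta P_s(R)$, a tracker for $R'$ is appended at once.

The stack is *ready* if all its trackers are ready after these rules have been applied. A ready stack covers all but a $\delta$ fraction of $R$. Every tracker in the stack works on a set of mass at least $\delta P_s(R)$.

**Lemma A.2.** *There is $m=m(k,\delta)$ such that, conditionally on the history at its launch, a stack creates at most $m$ states in expectation.*

*Proof.* The $i$-th tracker works on a set of mass at most $(1-\gamma)^{i-1}P_s(R)$. Hence the list has length at most $h=\lceil\ln(1/\delta)/\gamma\rceil$. Each state at depth $i$ launches at most one tracker at depth $i+1$. By Lemma A.1 and induction, at most $\gamma^{-i}$ states are created at depth $i$ in expectation. Take $m=\sum_{i=1}^h\gamma^{-i}$. ∎

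### A.3 Lemma 4.1 and Proof

Choose $\lambda\in(0,1)$, and then $\delta\in(0,1)$, so that $(1+\lambda)\lambda^{-2\delta}\le2^\eta$. Let $m=m(k,\delta)$, write $r=2^H$, and set
$$\varepsilon=2\lambda^{-4m}r^{\eta-1}\ \ge 1/r.$$

We run stacks in *epochs*, each of which starts with no stacks. Before every round, repeat the following for as long as it applies: if all stacks are ready and the set $R$ of points covered by no currently held state has $P_s(R)>\varepsilon$, launch a stack for $R$. When the $r$-th stack of an epoch is launched, discard all stacks and start a new epoch.

**Claim.** *Conditionally on the history at its start, an epoch reaches $r$ launches with probability at most $1/2$.*

Let $M_i$ be the number of states created by the $i$-th stack of the epoch, with $M_i=0$ if it is never launched. By Lemma A.2 and Markov's inequality, $\sum_iM_i\le2mr$ with probability at least $1/2$. We show that on this event there cannot be $r$ launches.

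Suppose there are, on sets $R_1,\dots,R_r$. Place $1,\dots,r$ from left to right at the leaves of a complete binary tree of depth $H$. At each node where the path to leaf $i$ turns left, call the set $J$ of leaves below the right child a *sibling* of $i$. The siblings of $i$ are at most $H$ disjoint intervals of indices larger than $i$. Let $D(i,x)$ be the set of depths of those nodes whose sibling $J$ satisfies $x\in\bigcup_{j\in J}R_j$.

For all but at most $M_i$ siblings $J$, stack $i$ creates no state between the first and last launches indexed by $J$. For such a $J$, the stack is ready and holds the same states at all these launches. The set it covers is disjoint from every $R_j$ with $j\in J$, so
$$P_s\Big(\bigcup_{j\in J}R_j\ \Big|\ R_i\Big)\le\delta .$$
Now draw $i$ uniformly from $[r]$ and $x\sim P_s(\cdot\mid R_i)$. Then $\mathbb E|D(i,x)|\le2m+\delta H$. With $\alpha=4m+2\delta H$, Markov's inequality gives
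$$\Pr\big[|D(i,x)|\le\alpha\big]\ge\tfrac12.\tag{2}$$

On the other hand, fix $x$, and suppose that $x\in R_i\cap R_{i'}$ with $i<i'$. The depth of the lowest common ancestor of $i$ and $i'$ lies in $D(i,x)$ and not in $D(i',x)$. So $i\mapsto D(i,x)$ is injective on $\{i:x\in R_i\}$. The number of subsets of an $H$-element set with size at most $\alpha$ is at most
$$\lambda^{-\alpha}(1+\lambda)^H\le\lambda^{-4m}r^\eta .$$
Since every $P_s(R_i)>\varepsilon$,
$$
\Pr\big[|D(i,x)|\le\alpha\big]=\frac1r\sum_x P_s(x)\sum_{i:\,x\in R_i}\frac{\mathbb I[|D(i,x)|\le\alpha]}{P_s(R_i)}<\frac{\lambda^{-4m}r^\eta}{r\varepsilon}=\frac12 .
$$
This contradicts (2) and proves the claim.

By the claim, there are at most two epochs in expectation, and at most $2mr$ states are created in expectation.

A state first held in round $\tau$ equals $s_I$ for some $I\subseteq[\tau-1]$ with $|I|<k$. Let $\mathcal S$ consist of the corresponding experts $(I,\tau)$. A tracker leaves a state as soon as that state gives a wrong label. Hence, whenever a currently held state covers $x_t$, its expert is active in round $t$.

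It remains to count uncovered source rounds. If all stacks are ready, a source sample is uncovered with probability at most $\varepsilon$. If some tracker is waiting, a source round makes it create a state with probability at least $\delta\varepsilon$. The expected number of source rounds of this second kind is therefore at most $2mr/(\delta\varepsilon)\le2mr^2/\delta$. In total, at most $\varepsilon T+2mr^2/\delta$ source rounds are uncovered in expectation. ∎

### A.4 Theorem 3.1 and Proof

**(a)** Fix a learner for horizon $T$. For $|s|<T$, let $L(s,x)=y$ if the learner, shown $s$ and then $x$, outputs the label $y$ with probability greater than $1/2$. In all other cases let $L(s,x)=\perp$. For any $k\ge T$, the challenger wins the $k$-audit of $L$ with some $(f,U)$.

Take $f_h=f$, and let $P_s$ draw a uniformly random entry of $U$. The environment follows the winning strategy. It plays a counterexample as a target round. It plays a reveal as a source round, treating the drawn entry as the helper's choice. If an entry is drawn twice, it continues arbitrarily; this happens with probability at most $T^2/k$.

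The stream is independent of the learner's coins. A counterexample is misclassified with probability greater than $1/2$. On a newly drawn entry, $L$ abstains, so the learner is correct with probability at most $1/2$. The expected loss is thus at least $(1-T^2/k)\,T/2$. Let $k\to\infty$.

**(b)** In Algorithm 1, the total weight starts at most $1$ and grows by at most $\beta$ per round. Each mistake removes weight at least $1/2$. So there are at most $2+2\beta T=2+2T^{2/3}$ mistakes.

An expert that is active in an abstaining round has weight below $1$, and that weight is then multiplied by $1+\beta$. Each expert is therefore active in at most $1+2k\beta^{-1}\ln T$ abstaining rounds.

Apply Lemma 4.1 with the power of two $r\in(T^{1/3}/2,\,T^{1/3}]$. The expected number of abstentions on source rounds is at most
$$
Cr\,(1+2kT^{1/3}\ln T)+C\,(Tr^{\eta-1}+r^2)=O_{k,\eta}(T^{2/3+\eta}).\qquad∎
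$$

### A.5 Theorem 3.2 and Proof

**The Ramsey theorem.** A *structure* is a finite set with relations and partial functions. A *substructure* is a subset closed under the functions. An *embedding* is an injection that commutes with the functions and preserves, in both directions, the relations and the domains of the functions. The *free amalgam* of two structures over a common, possibly empty, substructure is their union, overlapping exactly there, with no new tuples in any relation or domain.

> **Theorem (Evans, Hubička and Nešetřil, 2021, Theorem 1.3).** Let $\mathcal K$ be a class of structures closed under isomorphism, substructures and free amalgams. Equip its members with arbitrary linear orders, and require embeddings to preserve order. For all ordered $A,B\in\mathcal K$ and every $q$, there is an ordered $C\in\mathcal K$ with this property. For each $q$-coloring of the embeddings $A\to C$, some embedding $\varphi:B\to C$ gives the same color to all maps $\varphi\circ e$, where $e$ ranges over the embeddings $A\to B$.

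Applying the theorem repeatedly, we may treat any finite list of structures $A$ at once, each with its own coloring.

**Step 1: the template.** Fix $r$ and put $n=2r^9$. Round $t\le r^3$ belongs to *block* $\lceil t/r^2\rceil$.

A *script* consists of a vector $a\in[r]^r$ and a nonempty list of at most $r^3$ entries. Each entry has a *level* in $[r]$, a *serial* in $[n]$, a *tag* in $[r]$, and a *kind*, which is source, decoy or positive. We require that:

- all serials are distinct;
- a source entry of level $j$ has tag $a_j$;
- the level of any other entry is the block of its position;
- no two positive entries have both the same level and the same tag.

Write $w[t]$ for the prefix of a script $w$ with $t$ entries and the same vector $a$. Two scripts are *comparable* if one is a prefix of the other.

The template $B$ has a *source vertex* $(j,i)$ for each level $j$ and serial $i$. It also has one vertex for each script whose last entry is a decoy or a positive; this vertex inherits the attributes of that entry. Order the vertices by serial, breaking ties arbitrarily. Give $B$ a unary relation for each level, together with the following relations and functions.

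- **Arrows.** Put $z\to x$ if $z$ is positive, the level of $x$ is at least that of $z$, and $x$ is either a script properly extending $z$ or a source vertex whose serial does not occur in $z$.
- **Tags on arrows.** If $z\to x$ and both have level $j$, the arrow carries a tag, recorded by one binary relation per tag. It is the tag of $x$ if $x$ is a script, and the coordinate $a_j$ of the vector of $z$ if $x$ is a source vertex.
- **Prefix functions.** If $z\to x$ and $z[t]$ is a positive proper prefix of $z$, put $F_t(z,x)=z[t]$.
- **Identification functions.** For each vertex $v$ and all incomparable positives $z,z'$, put $G_v(z,z')=v$.

Let $\mathcal K$ consist of the structures in this language that satisfy:

- **(K1)** There are no $x,y$, equal or distinct, with $x\to y$ and $y\to x$.
- **(K2)** If $(z,z')$ is in the domain of some $G_v$, and $z\to x$ and $z'\to x$, then $x=G_u(z,z')$ for some source vertex $u$ of $B$.

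Both axioms pass to substructures. They also pass to free amalgams: the points in each hypothesis are pairwise joined by a relation or a domain, so they lie on one side of the amalgam. Finally, $B\in\mathcal K$, because arrows lead only to longer scripts or to source vertices, and no script extends two incomparable ones.

**Step 2: the hypothesis space.** A script $w$ of length $t$ determines vertices $v_1,\dots,v_t$. Here $v_\ell$ is the source vertex named by entry $\ell$ if that entry is a source, and is $w[\ell]$ otherwise. These vertices form a substructure, since their positives are pairwise comparable and closed under taking positive prefixes.

The *view* of $w$ records all levels and serials, the tag of each entry whose level is at most the block of its position, and which of the first $t-1$ entries are positive.

The view determines the ordered substructure on $v_1,\dots,v_t$. Indeed, $v_\ell\to v_{\ell'}$ holds exactly when $\ell<\ell'$, entry $\ell$ is positive, and the level of entry $\ell'$ is at least that of entry $\ell$. If the levels are equal, the arrow carries the tag of entry $\ell'$, which is in the view. The prefix functions are determined in the same way, and no identification function is defined.

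Apply the Ramsey theorem to $B$ with one substructure for each view and $q=(n+1)^3$. Call the result $C_r$. Let $\mathcal X$ be the disjoint union of all $C_r$. For each $r$ and each embedding of the corresponding template into $C_r$, put into $\Theta$ the indicator of the image of the positive vertices.

**Step 3: the lower bound.** Fix a learner and let $r=\lfloor T^{1/3}\rfloor$. An embedding of the substructure of a view of length $t$ specifies $t$ points, and the view specifies the first $t-1$ labels. Color the embedding by the learner's three output probabilities in round $t$ on this input, rounded down to multiples of $1/n$.

The Ramsey property gives a copy of $B$ in which, along every script, these probabilities are within $1/n$ of a distribution that depends only on the view. Let $f_h$ be the hypothesis of this copy, and let $P_s$ be uniform on its source vertices.

The environment draws $a$ uniformly and builds a script, showing its vertices in turn. Call a tag *unused* if no positive entry of the current block has had it. Each round of block $j$ is:

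- a source round, with probability $1/2$;
- a decoy with tag $c$, with probability $1/(2r)$ for each $c\ne a_j$;
- with probability $1/(2r^2)$ for each $c\in[r]$, a positive with tag $c$ if $c$ is unused, and otherwise a decoy with tag $c$.

All serials are independent and uniform. If a serial repeats, or once $r^3$ rounds have passed, the environment continues arbitrarily. Ignoring repeats and replacing the learner by one that depends only on the view changes the expected loss in these rounds by at most $r^3(r^6+1)/n\le1$.

In block $j$, each tag receives probability $1/(2r)$ of a level-$j$ entry with label $0$ from the first two cases together, whatever $a_j$ is. Tags of level $j$ are not in the view before block $j$. So throughout block $j$, the visible past, including labels, is independent of $a_j$.

Condition on this past, and fix an unused tag $c$ and a serial $i$. The next entry is a source with level $j$, serial $i$ and tag $c$ with probability $\frac1r\cdot\frac1{2rn}$. It is a positive with these attributes with the same probability $\frac1{2r^2n}$. These two cases have the same view. Output $0$ loses in the second, while outputs $1$ and $\perp$ lose in the first.

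Summing over $i$, each unused tag contributes at least $1/(2r^2)$ to the expected loss of the round. A block contains at most $r^2/(2r)=r/2$ positives in expectation, so each round costs at least $1/(4r)$. The total is at least $r^2/4-1$.

**Step 4: a rule for the audit.** Let $f\in\Theta$ come from a copy of $B$ in $C_r$, and identify $B$ with that copy. The rule knows the structures $C_r$ but not the copy. For a positive $b$, put
$$Z(b)=\{x\in C_r:\ z\to x\text{ for every positive prefix }z\text{ of }b,\text{ including }b\}.$$
We use two facts.

- **(F1)** Two incomparable positives determine $f$, through the functions $G_v$. Two distinct comparable positives determine the shorter one $b$, its positive prefixes and $Z(b)$, through their arrow and the functions $F_t$.
- **(F2)** A positive outside $Z(b)$ is a prefix of $b$ or is incomparable with $b$.

The rule maintains a set of known positives, some of which are *anchors*, and at most one *probe set*. If two known positives are incomparable, it predicts $f$ everywhere, and no further move is possible. Otherwise it predicts $1$ on known positives, predicts $0$ on the rest of its *answer region*, and abstains elsewhere.

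Until the first counterexample, the answer region is $\mathcal X$. That counterexample identifies $r$. Afterwards, the answer region is the union of $\mathcal X\setminus C_r$, the current probe set, and the complements of $Z(b)$ for all anchors $b$.

A probe ends once two counterexamples in the probe set have been received. If they are comparable, the shorter becomes an anchor and its positive prefixes become known. The first three revealed points $u_1,u_2,u_3$ start the following probes, each replacing any unfinished one:
$$
\begin{aligned}
Q_1&=\{x\in C_r:x\not\to u_1\},\\
Q_2&=\{x\in C_r:\text{the level of }x\text{ is at least that of }u_2\},\\
Q_3&=\{x\in C_r:b\to x\text{ with the same tag as }b\to u_3\},
\end{aligned}
$$
where $b$ is the anchor produced by $Q_2$. A probe set that is undefined is taken to be empty.

Every counterexample is a new positive. By (F2), a counterexample outside $Z(b)$ for an anchor $b$ determines $f$. A play with at most three reveals therefore has at most $1+3\cdot2+1=8$ counterexamples, and at most $11$ moves.

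**Step 5: the helper.** Let $|U|=12$. We show that the helper can prevent a fourth reveal. If a point of $U$ lies outside $C_r$, it is always answered and no reveal occurs. Otherwise there are two cases.

*Case 1: four entries of $U$ are not source vertices of the copy.* For each such entry $u$, let $N(u)$ be the set of positives $b$ with $u\in Z(b)$. This set is closed under positive prefixes, and it is a chain by (K2).

By (K1), at most one of the four entries receives arrows from all three others. Choose three that do not. The pairwise intersections of their sets $N$ are nested, because any two of these intersections are initial segments of one chain. We can therefore name the three entries $u_1,u',u''$ so that
$$N(u')\cap N(u'')\subseteq N(u_1).$$

The helper reveals $u_1$. Some remaining entry lies in $Q_1$, so no reveal is possible during this probe. If the probe ends with an anchor $b$, then $b\not\to u_1$, so $b\notin N(u_1)$. Hence $u'$ or $u''$ lies outside $Z(b)$ and is answered from then on.

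*Case 2: at least nine entries of $U$ are source vertices of the copy.* Choose four of them, $p_1,p_2,p_3,p_4$, in nondecreasing order of level. The helper first reveals some other entry, and next reveals $p_3$.

Since $p_4\in Q_2$, no further reveal is possible until that probe ends with an anchor $b$, whose level is at least that of $p_3$. A third reveal then requires $p_1,p_2\in Z(b)$. In that case both have the same level as $b$, and the arrows $b\to p_1$ and $b\to p_2$ have the same tag.

The helper reveals $p_1$, so that $p_2\in Q_3$. All positives in $Q_3$ have the same level and tag, so they are pairwise incomparable. The third probe can therefore end only by determining $f$, and $p_2$ is answered from then on.

The rule passes the $12$-audit. ∎

### A.6 Theorem 3.3 and Proof

**Finite Littlestone dimension gives bounded loss.** This is the mistake bound of Littlestone (1988), for a learner that never abstains.

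**Infinite Littlestone dimension gives $\mathcal E_T\ge\frac14\ln T$.** By Shelah's theorem (see Alon et al., 2019), for every $n$ the space realizes all $n+1$ thresholds on some ordered set of $n$ points. Let the source and the threshold be uniform, and use only source rounds.

Before round $t$, the threshold is uniform among $g$ consecutive candidates. Since $t-1$ samples divide the thresholds into at most $t$ groups, $\mathbb Eg\ge(n+1)/t$. The conditional loss is at least
$$\frac1n\sum_{i=1}^{g-1}\frac{\min(i,g-i)}{g}\ge\frac{g-1}{4n}.$$
Take expectations, sum over $t$, and let $n\to\infty$.

**Without large star trees, $\mathcal E_T=O(\log T)$.** Choose $w$ with $\rho_w(\Theta)<w$. Let $V$ be the set of hypotheses consistent with the history. Abstain if both $V[(x_t,0)]$ and $V[(x_t,1)]$ have the same rank as $V$. Otherwise predict a label whose subspace has the larger rank. Rank is monotone under inclusion and drops at each mistake, so there are at most $w-1$ mistakes.

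Divide time into at most $w$ phases of constant rank. Condition on the history at the start of a phase, with version space $V_0$. Let $S$ consist of the next $n$ labeled source draws, extended by independent draws if the stream ends first.

If the learner abstains on the $n$-th draw within this phase, then monotonicity gives $\rho_w(V_0[S^n])=\rho_w(V_0)$. At most $w-1$ indices $i$ satisfy $\rho_w(V_0[S^i])=\rho_w(V_0)$, since $w$ of them would witness a larger rank for $V_0$. By exchangeability, this abstention has probability at most $(w-1)/n$. Summing over $n$ and over phases gives $\mathcal E_T\le w^2(1+\ln T)$.

**With large star trees, $\mathcal E_T\ge\lfloor\sqrt T\rfloor/8$.** Put $n=\lfloor\sqrt T\rfloor$. Unfolding $\rho_{2n}(\Theta)\ge n$ gives a tree of depth $n$. Each node holds a list of $2n$ labeled points, and its $i$-th child flips the $i$-th label. Choose a uniformly random path, and a hypothesis $f_h$ consistent with it.

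Use $n$ blocks of $n$ rounds. In block $j$, show independent uniform entries from the $j$-th list on the path. Choose one block independently and uniformly. Its distribution is $P_s$, and only its rounds are source rounds. We may tell the learner the current list and the index drawn.

In each round, with probability at least $1/4$, the flipped index has not appeared earlier in the block and the current index is new. Given any such history, the current label is flipped with probability between $1/(2n)$ and $1/2$, and the round is a source round with probability $1/n$. Every output then costs at least $1/(2n)$. The total is at least $n/8$.

**Combining the bounds.** These four bounds and Theorem 3.1 show that finite Littlestone dimension excludes large star trees, and that the absence of large star trees implies a finite audit number. The rows of the table are therefore disjoint and exhaustive, and they have the stated rates. ∎
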